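\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\OPT}{\textrm{OPT}}

\title{A Short Hardness Proof for Minimum Entropy Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cardinal, Fiorini and Joret proved that it is NP-hard to orient a planar graph so as to minimize the entropy of its in-degrees. We give a short proof in which the only gadget is a triangle. It shows that the problem remains NP-hard on simple cubic planar graphs. We also record a condensed form of their argument that the problem can be approximated within $1$ bit.
\end{abstract}

{\noindent {\bf Keywords:} Cubic planar graph; Entropy; Exact cover; Graph orientation}

\section{Introduction}

Let $G=(V,E)$ be a finite loopless graph with $m\geq 1$ edges. Parallel edges may occur unless $G$ is called simple. Given an orientation $\vec G$ of $G$, we write $A$ for its arc set and $\rho(v)$ for the in-degree of a vertex $v$. The {\em entropy} of $\vec G$ is
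$$
H(\vec G) := -\sum_{v\in V} \frac{\rho(v)}{m}\log\frac{\rho(v)}{m},
$$
with binary logarithms and $0\log 0:=0$. The {\em minimum entropy orientation} problem (MINEO) asks for an orientation that minimizes $H$.

This problem is a special case of the minimum entropy set cover problem of Halperin and Karp~\cite{HK05}. It was introduced by Cardinal, Fiorini and Joret~\cite{CFJ08}, whose main theorem states that it is NP-hard on planar graphs. They reduce from a planar version of Exact Cover, and represent each element by a gadget with six vertices and nine edges. Their analysis rests on the dominance order on in-degree sequences. It determines the best sequence of a gadget for each number of outgoing arcs, re-orients the gadgets and then their attaching edges into a normal form, and ends with a dominance argument for the vertices representing sets. We know of no simpler proof in the literature. The survey~\cite{CFJ-survey} quotes the theorem, and Biniaz {\em et al.}~\cite{BDMOS26} recently reused the reduction for the minimum sum vertex cover problem.

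In Section~\ref{sec-hardness}, we start from the same version of Exact Cover and keep the encoding of~\cite{CFJ08}, in which an element sends one arc to the set covering it. Our contribution is to replace the gadget by a triangle and its analysis by one observation: in an optimal orientation, the in-degrees on a triangle are three of the numbers $0,1,2,3$, and the missing number counts the arcs that leave the triangle. Neither the dominance order nor a normal form is needed. The conclusion is also stronger, since our graphs are cubic, whereas those of~\cite{CFJ08} have vertices of degree~$4$.

The second result of~\cite{CFJ08} is a linear-time algorithm with an additive error of at most $1$ bit. Its proof was already short. Section~\ref{sec-approx} condenses it for completeness, with no new idea.

Two further hardness results are close to ours but concern other objectives. Borsik and Madarasi~\cite{BM25} proved that finding a lexicographically most unbalanced orientation is NP-hard on simple cubic graphs. Ismaili Alaoui {\em et al.}~\cite{INNW26} reduced Exact Cover to the problem of deleting a spanning tree so as to minimize the entropy of the remaining in-degrees.

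\section{Hardness}
\label{sec-hardness}

Define the {\em weight} of an arc as the in-degree of its head, and let $W(\vec G)$ be the product of the weights of all arcs. With $0^0:=1$, we have
\begin{equation}
\label{eq-weight}
W(\vec G)=\prod_{v\in V}\rho(v)^{\rho(v)}
\qquad\text{and}\qquad
H(\vec G)=\log m-\frac1m\log W(\vec G).
\end{equation}
Minimizing $H$ thus means maximizing the integer $W$. This is the usual likelihood form of the objective~\cite{HK05, CFJ-survey}.

We need one standard exchange argument. It says that optimal orientations are {\em proper} in the sense of~\cite{AD13}; compare~\cite[Observation~11]{BDMOS26} for minimum sum vertex cover.

\begin{lemma}
\label{lem-proper}
In a minimum entropy orientation, adjacent vertices have different in-degrees.
\end{lemma}
\begin{proof}
If both ends of an arc have in-degree $r$, then reversing it changes these in-degrees to $r-1$ and $r+1$. This lowers the entropy, because $-x\log x$ is strictly concave.
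\end{proof}

\begin{theorem}
\label{th-hard}
MINEO is NP-hard on simple cubic planar graphs.
\end{theorem}
\begin{proof}
Let $\mathcal S$ be a family of subsets of a $q$-element set $U$. An {\em exact cover} is a subfamily of $\mathcal S$ that partitions $U$. The {\em incidence graph} joins $u\in U$ to $S\in\mathcal S$ whenever $u\in S$. Moore and Robson~\cite[Section~3.1]{MR01} proved that deciding whether an exact cover exists is NP-complete when the incidence graph is cubic and planar. (This is their Cubic Planar Monotone $1$-in-$3$ Satisfiability problem, with clauses as elements and variables as sets.)

Given such an incidence graph, replace each $u\in U$ by a triangle $T_u$, each of whose corners inherits one of the three edges at $u$. The resulting graph $G$ is simple, cubic and planar. Each $T_u$ meets six edges, and each edge meets exactly one $T_u$. Hence, in any orientation, $W=\prod_{u\in U}W_u$, where $W_u$ is the product of the weights of the six arcs meeting $T_u$.

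Let $\vec G$ be a minimum entropy orientation of $G$. We show that an exact cover exists if and only if $W(\vec G)\geq 324^q$. This suffices, since the inequality can be tested in polynomial time once $\vec G$ is known.

\medskip

Suppose that an exact cover is given. Direct the edges at each set $S\in\mathcal S$ toward $S$ if it belongs to the cover, and away from $S$ otherwise. Exactly one arc leaves each $T_u$, and it has weight $3$. Call its tail $a$, call the other corners $b$ and $c$, and orient the triangle by $a\to b$, $a\to c$, $b\to c$. The corners now have in-degrees $0,2,3$, so $W_u=3\cdot 2^2\cdot 3^3=324$ for every $u$. As $\vec G$ is optimal, $W(\vec G)\geq 324^q$.

\medskip

Conversely, suppose that $W(\vec G)\geq 324^q$, and consider a triangle $T_u$ in $\vec G$. By Lemma~\ref{lem-proper}, the in-degrees of its corners are the numbers $0,1,2,3$ with one of them, say $k$, left out. They add up to $6-k$, so exactly $k$ of the six arcs meeting $T_u$ leave it. These $k$ arcs have weight at most $3$, whence
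$$
W_u\;\leq\;\frac{0^0\,1^1\,2^2\,3^3}{k^k}\cdot 3^k .
$$
For $k=0,1,2,3$, the right-hand side equals $108$, $324$, $243$, $108$, respectively. Our assumption therefore forces $W_u=324$ for every $u$. This means that exactly one arc leaves each $T_u$, and that its head is a set of in-degree $3$. Since a set of in-degree $3$ receives an arc from the triangle of each of its elements, every $u$ lies in exactly one such set. These sets form an exact cover.
\end{proof}

We close the section with two remarks. First, MINEO is easy when the maximum degree is at most $2$. In that case $W=4^t$, where $t$ is the number of vertices of in-degree $2$. The task is then to find a largest independent set of vertices of degree $2$ in a disjoint union of paths and cycles.

Second, it is noted in~\cite{CFJ08} that hardness on planar graphs extends to every objective with the {\em strict dominance property}. Here a non-increasing sequence {\em dominates} a different one with the same length and sum if each of its partial sums is at least as large. The property requires an orientation to be strictly better than another whenever its sorted in-degree sequence dominates that of the other. The same extension follows from our construction by doubling the edges of every $T_u$. (This variant uses parallel edges, which~\cite{CFJ08} allows but does not need.)

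Indeed, assume that $3$ divides $q$, as it must if there is an exact cover, and take an optimal orientation of the new graph for such an objective. Every arc $(v,w)$ satisfies $\rho(v)<\rho(w)$, since otherwise its reversal would give a dominating sequence. The orientation is thus acyclic, and the three corners of each $T_u$ have in-degrees in $\{0,1\}$, $\{2,3\}$ and $\{4,5\}$, respectively. So the in-degrees add up to $9q$, none exceeds $5$, and only $q$ of them exceed $3$. Their sorted sequence therefore equals, or is dominated by,
$$
\sigma:=(\underbrace{5,\dots,5}_{q},\underbrace{3,\dots,3}_{4q/3},0,\dots,0).
$$
If an exact cover exists, then the orientation built from it as above realizes $\sigma$, and hence so does the optimal one. Conversely, if the optimal orientation realizes $\sigma$, then the corners of each $T_u$ have in-degrees $0,3,5$. Exactly one of the nine arcs meeting $T_u$ then leaves it, and its head must have in-degree $3$. This gives an exact cover as before.

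\section{Approximation}
\label{sec-approx}

Write $\OPT(G)$ for the optimal value of MINEO on $G$. Following~\cite{CFJ08}, call an orientation {\em biased} if $\deg(u)\leq\deg(v)$ for each of its arcs $(u,v)$.

\begin{theorem}[\cite{CFJ08}]
\label{th-approx}
Every biased orientation $\vec G$ of $G$ satisfies $H(\vec G)\leq\OPT(G)+1$.
\end{theorem}

One pass over the edges computes the degrees, and a second produces a biased orientation.

\begin{cor}[\cite{CFJ08}]
An orientation of entropy at most $\OPT(G)+1$ can be found in linear time.
\end{cor}

The proof below is that of~\cite{CFJ08} in multiplicative form, with the inequality of arithmetic and geometric means in place of the non-negativity of relative entropy.

\begin{proof}[Proof of Theorem~\ref{th-approx}]
Let $A$ and $\rho$ refer to $\vec G$, and let $\vec G^*$ be an optimal orientation. For each $(u,v)\in A$, the corresponding arc of $\vec G^*$ has weight at most $\max\{\deg(u),\deg(v)\}=\deg(v)$. Therefore
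$$
\left(\frac{W(\vec G^*)}{W(\vec G)}\right)^{1/m}
\leq\Biggl(\,\prod_{(u,v)\in A}\frac{\deg(v)}{\rho(v)}\Biggr)^{1/m}
\leq\frac1m\sum_{(u,v)\in A}\frac{\deg(v)}{\rho(v)}
=\frac1m\sum_{v\,:\,\rho(v)>0}\deg(v)\leq 2.
$$
By~\eqref{eq-weight}, the logarithm of the left-hand side is $H(\vec G)-\OPT(G)$.
\end{proof}

\end{document}
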